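# Convex ordering of the number of clusters under generalized gamma and two-parameter Poisson–Dirichlet priors

Claude

*Autonomous unpublished manuscript*

**Summary.** The normalized generalized gamma process has two parameters, β and σ. It is customary to say that β locates the prior distribution of the number $K_n$ of clusters and that σ flattens it. We ask in what sense the second statement is true. At fixed β it is false. We prove that, if β is adjusted to keep the prior mean of $K_n$ fixed, then for every $n\ge3$ the distribution of $K_n$ increases strictly with σ in the convex order. This holds over the whole admissible range, from the Dirichlet process to the normalized stable process. Consequently the mean and variance of $K_n$ determine both parameters, and the attainable variances form an explicit interval. The distribution is always unimodal, and it is never more dispersed than the geometric distribution with the same mean. The ordering at fixed mean also holds for the two-parameter Poisson–Dirichlet process with $0\le\sigma<1$, where it extends to the number of new species given an initial sample. The main proof represents the derivatives in β and in σ as two mixtures of one stochastically ordered family.

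*Keywords*: Bayesian non-parametric inference; Convex order; Generalized gamma process; Gibbs-type prior; Number of clusters; Prior elicitation

## 1. Introduction

A discrete non-parametric prior is often chosen by inspecting the distribution that it induces on the number $K_n$ of clusters among $n$ latent variables. Under the Dirichlet process this distribution is narrow, and one parameter fixes both its centre and its spread. Lijoi *et al.* (2007) proposed instead to normalize the generalized gamma process of Brix (1999), which gives a prior $\mathrm{GG}(\beta,\sigma)$ with two parameters. From plots of the distribution of $K_n$ they concluded that β governs its location and σ its flatness. They recommended matching $\mathbb E[K_n]$ to prior opinion, and they compared priors that have the same mean and different values of σ.

Such comparisons have become routine; see De Blasi *et al.* (2015) and Alamichel *et al.* (2024). Greve *et al.* (2022) gave methods for computing the prior of $K_n$ in related models, and Zito *et al.* (2023) studied how a hyperprior spreads it in the Dirichlet case. Lee and Sang (2022) ordered Gibbs-type priors by the balance of the cluster sizes, at a fixed number of clusters. The theory on the spread of $K_n$ across values of σ is mainly asymptotic. It includes the limit laws of $K_n/n^\sigma$ (Pitman, 2003; Lijoi *et al.*, 2007) and Gaussian limits for the Poisson–Dirichlet process with concentration proportional to $n$ (Contardi *et al.*, 2024). These results do not compare two priors at a given $n$. We know of no earlier proof that even the variance of $K_n$ increases with σ at a fixed mean.

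We show that much more is true: at a fixed mean, the expectation of every convex function of $K_n$ increases with σ. The difficulty is that raising σ forces us to lower β, and the two changes act in opposite directions. Moreover, the formula for the distribution of $K_n$ involves generalized factorial coefficients, whose dependence on σ is hard to control. Our argument compares the places at which the two changes move probability.

The set-up is as follows. For $\beta>0$ and $\sigma\in(0,1)$, let ξ be a completely random measure with a non-atomic base distribution and Lévy density

$$
\frac{\beta\sigma}{\Gamma(1-\sigma)}\,s^{-1-\sigma}e^{-s},\qquad s>0. \tag{1}
$$

Its normalization $\tilde P$ is the $\mathrm{GG}(\beta,\sigma)$ process, and $\mathrm{GG}(0,\sigma)$ denotes the normalized stable process. Given $\tilde P$, the variables $X_1,X_2,\ldots$ are independent with distribution $\tilde P$, and $K_n$ is the number of distinct values among the first $n$. Write $[z^m]$ for extraction of a power series coefficient, let $\gamma_k$ be a gamma variable with shape $k$ and unit scale, and put

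$$
s(z)=1-(1-z)^\sigma,\qquad p_{n,k}=[z^{n-1}]\,(1-z)^{\sigma-1}s(z)^{k-1},\qquad q(y)=\{1-(\beta/y)^{1/\sigma}\}_+ .
$$

Proposition 2 of Lijoi *et al.* (2007) can then be written as

$$
\mathbb P_{\beta,\sigma}(K_n=k)=e^\beta\,p_{n,k}\,\mathbb E[q(\gamma_k)^{n-1}],\qquad k=1,\ldots,n. \tag{2}
$$

In particular, $p_{n,k}$ is the distribution of $K_n$ in the stable case.

Section 2 gives a criterion for the convex order and recalls two facts about stable random measures. Section 3 contains the main result and its consequences for elicitation. Section 4 treats random parameters and the two-parameter Poisson–Dirichlet process. Proofs are in Appendix A.

## 2. A general criterion for comparing dispersion

We write $K\le_{\rm cx}K'$ if $\mathbb E[\varphi(K)]\le\mathbb E[\varphi(K')]$ for every convex φ for which the expectations exist; see Shaked and Shanthikumar (2007). The two variables then have the same mean, and all variances, mean absolute deviations and expected overshoots are ordered. For variables with a common finite range we write $K<_{\rm cx}K'$ if the inequality is strict whenever φ is convex and not affine on that range.

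Define the *fluxes*

$$
F_\sigma(k)=\frac{\partial}{\partial\sigma}\mathbb P_{\beta,\sigma}(K_n>k),\qquad F_\beta(k)=\frac{\partial}{\partial\beta}\mathbb P_{\beta,\sigma}(K_n>k),\qquad k=1,\ldots,n-1 .
$$

They are the rates at which probability crosses from $\{1,\ldots,k\}$ to $\{k+1,\ldots,n\}$. We shall see that both are positive. A bar will denote normalization to a probability distribution in $k$. Put $\Delta\varphi(k)=\varphi(k+1)-\varphi(k)$. Along a curve $\beta=\beta(\sigma)$ on which $\mathbb E[K_n]$ is constant, summation by parts gives

$$
\frac{d}{d\sigma}\mathbb E[\varphi(K_n)]=\Big\{\sum_kF_\sigma(k)\Big\}\sum_k\Delta\varphi(k)\{\bar F_\sigma(k)-\bar F_\beta(k)\}. \tag{3}
$$

For convex φ the function $\Delta\varphi$ is non-decreasing. It is therefore enough to show that $\bar F_\sigma$ is stochastically larger than $\bar F_\beta$.

The comparison uses the stable random measure obtained by deleting the factor $e^{-s}$ from expression (1). Let $T$ be its total mass, $f$ the density of $T$, and $K_m^\circ$ the number of clusters in $m$ draws from its normalization. Call a function $h$ *geometrically concave* if $\log h(e^x)$ is concave in $x$. In that case $h(at)/h(t)$ is non-increasing in $t$ for each $a>1$.

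*Proposition 1.* Let $\beta>0$ and $\sigma\in(0,1)$.

(a) The conditional distribution of $K^\circ_m$ given $T=t$ is stochastically non-increasing in $t$.

(b) The function $L(t)=\int_0^t xf(x)\,dx$ is geometrically concave.

Part (a) is implicit in lemmas 7 and 9 of Gnedin and Pitman (2005). Part (b) can be read from the results of Ferreira and Simon (2024) on Wright functions; we deduce it from part (a). The density $f$ itself is geometrically concave only for $\sigma\le\frac12$ (Simon, 2011), so it is part (b) that lets us treat every σ.

## 3. The generalized gamma process prior

We begin with the shape of the distribution.

*Proposition 2.* For all $n\ge1$, $\beta\ge0$ and $\sigma\in(0,1)$, the distribution of $K_n$ is unimodal.

Unimodality cannot be strengthened to log-concavity, which fails for $n=3$, $\beta=0$ and $\sigma>5/7$.

The next result expresses both fluxes through a single family. For $t,w>0$ define

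$$
H(t)=\mathbb E\big[(\gamma_n/t)^\sigma(1-t/\gamma_n)_+^{\,n}\big],
$$

$$
J_w(k)=\sum_{m=1}^{n-1}\binom{n-1}{m-1}\mathbb E\left[H(T+w)\,\frac{T^mw^{n-m}}{(T+w)^n}\,\mathbb I(K_m^\circ=k)\right], \tag{4}
$$

$$
A(w)=\int_0^\infty\frac{\ell\,e^{-\ell w}}{1+\ell}\,d\ell,\qquad B(w)=\frac{\sin(\pi\sigma)}{\pi}\int_0^\infty\frac{\ell^{1-\sigma}e^{-\ell w}}{1+\ell}\,d\ell .
$$

One may think of $w$ as the mass of an extra atom. It absorbs $n-m$ observations and leaves $m$ to form clusters.

*Proposition 3.* For $\beta>0$, $\sigma\in(0,1)$ and $1\le k<n$, the fluxes exist, are continuous in $(\beta,\sigma)$ and satisfy

$$
F_\sigma(k)=\beta e^\beta\int_0^\infty A(w)J_w(k)\,dw,\qquad F_\beta(k)=e^\beta\int_0^\infty B(w)J_w(k)\,dw . \tag{5}
$$

All the terms are positive, and distribution (2) is continuous at $\beta=0$. This gives the following.

*Corollary 1.* $K_n$ is stochastically increasing in β and in σ. For $n\ge2$ and $\beta>0$,

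$$
\mathbb E_{\beta,\sigma}[K_n]>\mathbb E_{0,\sigma}[K_n]=\prod_{j=1}^{n-1}(1+\sigma/j).
$$

Lijoi *et al.* (2007) checked this bound numerically. It shows that, for fixed β and $n$, $K_n$ converges to the constant $n$ as $\sigma\to1$. Thus σ does not always flatten the distribution at fixed β, and the mean must be held fixed instead.

### 3.1. The dispersion induced by σ

The ratio $A(w)/B(w)$ is decreasing, so the flux in σ favours smaller values of $w$ than the flux in β does. The key step is to show that a smaller $w$ means more clusters.

*Proposition 4.* For $n\ge2$, $\beta>0$ and $\sigma\in(0,1)$, the distribution $\bar J_w$ is stochastically non-increasing in $w$. It converges to the point mass at 1 as $w\to\infty$.

Fix a prior mean $\mu\in(1,n)$, and define $\theta>0$ and $\sigma_*\in(0,1)$ by

$$
\sum_{j=0}^{n-1}\frac{\theta}{\theta+j}=\mu=\prod_{j=1}^{n-1}\Big(1+\frac{\sigma_*}{j}\Big). \tag{6}
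$$

By corollary 1, no generalized gamma prior with $\sigma>\sigma_*$ has mean μ. The following is our main result.

*Proposition 5.* Let $n\ge3$ and $\mu\in(1,n)$. For every $\sigma\in(0,\sigma_*]$ there is a unique $\beta(\sigma)\ge0$ such that $\mathbb E_{\beta(\sigma),\sigma}[K_n]=\mu$, and $\beta(\sigma_*)=0$. Let $K_n^{(\sigma)}$ be the number of clusters under this prior, and let $K_n^{(0)}$ be the number of clusters under the Dirichlet process with total mass θ. Then the distribution of $K_n^{(\sigma)}$ is continuous in $\sigma\in[0,\sigma_*]$, and

$$
K_n^{(\sigma)}<_{\rm cx}K_n^{(\sigma')}\qquad\text{whenever }0\le\sigma<\sigma'\le\sigma_* . \tag{7}
$$

For instance, the probabilities of the extreme outcomes $K_n=1$ and $K_n=n$ both increase strictly with σ, because their indicators are convex on $\{1,\ldots,n\}$.

### 3.2. Prior specification through the mean and the variance

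Proposition 5 identifies exactly which opinions about the first two moments the model can express.

*Corollary 2.* Let $n\ge3$ and $\mu\in(1,n)$.

(a) There is a Dirichlet or generalized gamma prior under which $K_n$ has mean μ and variance $v$ if and only if

$$
\sum_{j=1}^{n-1}\frac{\theta j}{(\theta+j)^2}\ \le\ v\ \le\ 2\prod_{j=1}^{n-1}\Big(1+\frac{2\sigma_*}{j}\Big)-\mu-\mu^2 . \tag{8}
$$

Its parameters are then unique.

(b) Under every such prior $K_n\le_{\rm cx}G$, where $G$ is geometric on $\{1,2,\ldots\}$ with mean μ. In particular $v\le\mu(\mu-1)$. The upper end point in expression (8) tends to $\mu(\mu-1)$ as $n\to\infty$ with μ fixed.

The parameters can be found by two nested bisections, one in β for the mean and one in σ for the variance. Part (b) gives a limit on how vague the model can be: the prior standard deviation of $K_n$ is always smaller than its mean.

#### 3.2.1. Example 1

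Lijoi *et al.* (2007) took $n=100$ and $\mu=50$, and compared $\sigma=0$, $0.5$ and $0.75$. By proposition 5 these three priors are strictly ordered. Equations (6) give $\theta\approx39.13$ and $\sigma_*\approx0.84$. By expression (8), the prior standard deviation of $K_{100}$ can be set at any value between about 4.6 and about 20, in exactly one way.

## 4. Models with a further hierarchy

A common alternative to raising σ is to put a prior on the parameters. This can only add dispersion relative to the least value of σ that is allowed. In the next statement, $\sigma=0$ stands for a Dirichlet process and the other parameter is then its total mass.

*Proposition 6.* Let $n\ge3$ and $\sigma_0\in[0,1)$. Give the two parameters any joint prior under which $\sigma\ge\sigma_0$ almost surely, and put $\mu=\mathbb E[K_n]$. Then $\sigma_0\le\sigma_*$ and $K_n^{(\sigma_0)}\le_{\rm cx}K_n$.

In particular, the Dirichlet process with fixed total mass is the least dispersed of all these hierarchical models with a given mean. For mixtures of Dirichlet processes this is a case of the theorem of Shaked (1980) on exponential families, and our proof extends his two-crossings argument.

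The two-parameter Poisson–Dirichlet process $\mathrm{PD}(\sigma,\vartheta)$, with $0\le\sigma<1$ and $\vartheta>-\sigma$, has

$$
\mathbb P(K_{j+1}=k+1\mid X_1,\ldots,X_j)=\frac{\vartheta+\sigma k}{\vartheta+j}\qquad\text{on }\{K_j=k\}. \tag{9}
$$

For $\sigma,\vartheta>0$ it is the $\mathrm{GG}(\beta,\sigma)$ process with β gamma distributed with shape $\vartheta/\sigma$ (Pitman and Yor (1997), proposition 21). By proposition 6 it is then at least as dispersed as the generalized gamma prior with the same σ and the same mean. The family is also ordered in σ, and the ordering persists after sampling.

*Proposition 7.* Let $1\le k_0\le n_0$ and $n\ge n_0+2$. Let $K_n$ and $K_n'$ be the numbers of clusters under $\mathrm{PD}(\sigma,\vartheta)$ and $\mathrm{PD}(\sigma',\vartheta')$, where $0\le\sigma<\sigma'<1$. In both cases condition on a sample of size $n_0$ with $k_0$ clusters. If the two conditional means agree, then the conditional distributions satisfy $K_n<_{\rm cx}K'_n$.

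The case $n_0=k_0=1$ compares the priors. The general case concerns the prediction of new species (Favaro *et al.*, 2009). Of two Poisson–Dirichlet models that give the same posterior mean for the number of new species, the one with larger σ has the larger posterior risk under every convex loss, for every common point prediction, with equality only for affine losses.

## 5. Concluding remarks

At a fixed mean, σ is an exact index of dispersion for $K_n$ within the generalized gamma family and within the two-parameter Poisson–Dirichlet family. The restriction to a family is needed. A Dirichlet process with a suitable prior on its total mass still has $\sigma=0$, yet it can make $K_n$ arbitrarily close to a variable supported by $\{1,n\}$.

Our results concern the distribution of the latent partition. They do not order the posterior distributions of $K_n$ in a mixture model, which also depend on the kernel. We have not proved the analogue of proposition 7 given an initial sample for generalized gamma priors. Nor do we know whether the distribution functions in expression (7) cross only once.

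## Appendix A

We use two standard facts repeatedly. If the ratio of two densities is non-decreasing, the first is stochastically larger. A Markov chain on the integers whose steps all lie in $\{0,1\}$, or all lie in $\{0,-1\}$, is stochastically monotone in its initial state, since two copies cannot cross without meeting.

### A.1. Proof of proposition 1

Given $T=t$, the partition is of Gibbs type with index σ, and $K_N^\circ/N^\sigma\to\beta t^{-\sigma}$ almost surely (Pitman, 2003). For all Gibbs partitions with index σ, the number of clusters is a Markov chain with the same backward transition probabilities (Gnedin and Pitman, 2005). Hence, for $N\ge m$,

$$
h_N(i)=\mathbb P(K^\circ_m>k\mid K^\circ_N=i,\,T=t)
$$

does not depend on $t$ and is non-decreasing in $i$. Let $t<t'$, choose $a$ strictly between $\beta t'^{-\sigma}$ and $\beta t^{-\sigma}$, and put $i_N=\lfloor aN^\sigma\rfloor$. Then

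$$
\mathbb P(K_m^\circ>k\mid T=t)\ \ge\ h_N(i_N)-o(1)\ \ge\ \mathbb P(K_m^\circ>k\mid T=t')-o(1),
$$

which proves part (a).

With $c=\beta\sigma/\Gamma(1-\sigma)$, the Mecke formula for Poisson processes gives

$$
tf(t)=c\int_0^tx^{-\sigma}f(t-x)\,dx,\qquad \mathbb P(K_2^\circ=1\mid T=t)=\frac{c}{t^2f(t)}\int_0^tx^{1-\sigma}f(t-x)\,dx .
$$

Integrating the first identity shows that $(1-\sigma)L(t)=c\int_0^tx^{1-\sigma}f(t-x)\,dx$. Therefore

$$
\frac{tL'(t)}{L(t)}=\frac{1-\sigma}{\mathbb P(K_2^\circ=1\mid T=t)},
$$

and this is non-increasing by part (a). This proves part (b).

### A.2. Proof of proposition 2

Put $\rho_k=p_{n,k}/p_{n,k-1}$ for $2\le k\le n+1$, so that $\rho_{n+1}=0$. We first prove by induction on $n$ that

$$
\rho_k<1\quad\Longrightarrow\quad\rho_{k+1}\le\rho_k,\qquad 2\le k\le n. \tag{10}
$$

The case $n=1$ is empty. Equation (9) with $\vartheta=0$ gives $np_{n+1,k}=(n-\sigma k)p_{n,k}+\sigma(k-1)p_{n,k-1}$. The ratios at sample size $n+1$ are therefore $\rho_k^+=\Phi_k(\rho_k,\rho_{k-1})$, where

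$$
\Phi_k(a,b)=\frac{(n-\sigma k)a+\sigma(k-1)}{n-\sigma(k-1)+\sigma(k-2)/b}
$$

and the term in $b$ is absent for $k=2$. This function is non-decreasing in $b$, and also in $a$ when $n\ge\sigma k$. Moreover,

$$
\Phi_k(a,a)=a+\frac{\sigma(1-a)}{n-\sigma+\sigma(k-2)(1/a-1)},
$$

which is non-increasing in $k$ for $0<a\le1$.

Suppose that $\rho_k^+<1$ with $2\le k\le n$. If $\rho_k\ge1$, then $\rho_{k-1}\ge1$ by (10), and so $\rho_k^+\ge\Phi_k(1,1)=1$, which is a contradiction. Hence $a=\rho_k<1$, and (10) gives $\rho_{k-1}\ge a\ge\rho_{k+1}$. It follows that

$$
\rho_k^+\ge\Phi_k(a,a)\ge\Phi_{k+1}(a,a)\ge\rho^+_{k+1}.
$$

For $k=n$ the last step needs $n\ge\sigma(n+1)$. This holds because $\rho_n=2\sigma/\{n(1-\sigma)\}<1$. For $k=n+1$ there is nothing to prove, as $\rho^+_{n+2}=0$. The induction is complete.

Now put $m_k=\mathbb E[q(\gamma_k)^{n-1}]$. This sequence is non-decreasing because $q$ is. If $h$ is log-concave, then $\Gamma(k)^{-1}\int_0^\infty y^{k-1}h(y)\,dy$ is log-concave in $k$ (Karlin *et al.*, 1961). Taking $h(y)=e^{-y}q(y)^{n-1}$ shows that $\lambda_k=m_k/m_{k-1}\ge1$ is non-increasing.

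By equation (2), the successive ratios of the probabilities are $\rho_k\lambda_k$. If $\rho_k\lambda_k<1$, then $\rho_k<1$, so $\rho_{k+1}\lambda_{k+1}\le\rho_k\lambda_k<1$. Once the probabilities start to decrease, they continue to do so.

### A.3. Proof of proposition 3

Let $\psi(u)=\beta\{(1+u)^\sigma-1\}$ be the Laplace exponent of ξ. Let each atom of ξ emit observations at the times of a Poisson process whose rate is the mass of the atom. In order of arrival, these observations form a sample from $\tilde P$. New clusters appear with intensity $\psi'(u)\,du$. If $N(u)$ and $K(u)$ count the observations and the clusters before time $u$, then

$$
\mathbb E[z^{N(u)}\,\mathbb I\{K(u)=k\}]=e^{-\psi(u)}\,\frac{\{\psi(u)-\psi(v)\}^k}{k!},\qquad v=(1-z)u .
$$

We have $K_n>k$ exactly when cluster $k+1$ appears after at most $n-1$ observations. The Mecke formula and the substitution $x=\psi(u)$ give

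$$
\mathbb P(K_n>k)=\int_0^\infty e^{-x}\,[z^{n-1}]\,\frac{\{x-\psi(v)\}^k}{(1-z)\,k!}\,dx,\qquad u=\psi^{-1}(x). \tag{11}
$$

Put $y=\beta+x$, $U=1+u=(y/\beta)^{1/\sigma}$ and $q=q(y)=u/U$. Then

$$
x-\psi(v)=y\,s(qz),\qquad u\psi'(v)=\sigma yq(1-qz)^{\sigma-1}. \tag{12}
$$

At fixed $x$, each coefficient of $y\,s(qz)$ and its first derivatives in $(\beta,\sigma)$ are $O(1+x)$, locally uniformly in the parameters. Thus expression (11) is continuously differentiable and may be differentiated under the integral.

Let a dot denote either $\partial/\partial\sigma$ or $\beta\,\partial/\partial\beta$, and put $\Omega(u)=\dot\psi(u)/\{u\psi'(u)\}$. At fixed $x$ we have $\dot u=-u\Omega(u)$. The total derivative of $\psi(v)$ is therefore $v\psi'(v)\{\Omega(v)-\Omega(u)\}$. Since $v/(1-z)=u$,

$$
\dot{\mathbb P}(K_n>k)=\int_0^\infty e^{-x}\,[z^{n-1}]\;u\psi'(v)\{\Omega(u)-\Omega(v)\}\frac{\{x-\psi(v)\}^{k-1}}{(k-1)!}\,dx. \tag{13}
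$$

For the two derivatives, $\sigma\Omega(u)$ equals respectively

$$
\frac{U\log U}{U-1}=\int_0^\infty\frac{U}{U+\ell}\,\frac{d\ell}{1+\ell},\qquad \frac{U(1-U^{-\sigma})}{U-1}=\frac{\sin(\pi\sigma)}{\pi}\int_0^\infty\frac{U}{U+\ell}\,\frac{\ell^{-\sigma}\,d\ell}{1+\ell}.
$$

Now $U/(U+\ell)=\int_0^\infty(1-e^{-Uw})\,\ell e^{-\ell w}\,dw$. Hence $\sigma\Omega(u)=\int_0^\infty(1-e^{-Uw})C(w)\,dw$, with $C=A$ in the first case and $C=B$ in the second. As $1+v=U(1-qz)$, we obtain

$$
\sigma\{\Omega(u)-\Omega(v)\}=\sum_{j\ge1}(qz)^j\int_0^\infty e^{-Uw}\frac{(Uw)^j}{j!}\,C(w)\,dw .
$$

Insert this and equations (12) in equation (13), and put $m=n-j$. All terms are non-negative, so

$$
\dot{\mathbb P}(K_n>k)=e^\beta\int_0^\infty C(w)\sum_{m=1}^{n-1}\int_\beta^\infty yq^n\,e^{-Uw}\frac{(Uw)^{n-m}}{(n-m)!}\;p_{m,k}\frac{y^{k-1}e^{-y}}{(k-1)!}\,dy\,dw. \tag{14}
$$

Let $U_m=\gamma_m/T$, with $\gamma_m$ independent of the stable measure and its sample. The joint density of $U_m$ and a partition with block sizes $n_1,\ldots,n_k$ is

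$$
\frac{(\beta\sigma)^k}{\Gamma(m)}\,u^{k\sigma-1}e^{-\beta u^\sigma}\prod_{i=1}^k\frac{\Gamma(n_i-\sigma)}{\Gamma(1-\sigma)}
$$

(James *et al.*, 2009). Thus $(K_m^\circ,\beta U_m^\sigma)$ has density $p_{m,k}\,y^{k-1}e^{-y}/(k-1)!$. The inner integral in equation (14) is therefore

$$
\beta\,\mathbb E\left[U_m^\sigma(1-1/U_m)_+^n\,e^{-wU_m}\frac{(wU_m)^{n-m}}{(n-m)!}\,\mathbb I(K_m^\circ=k)\right].
$$

Given $T$ and $K_m^\circ$, the variable $U_m$ has density $T^mu^{m-1}e^{-Tu}/(m-1)!$. Integrating it out gives β times the $m$th term of equation (4). This proves equations (5).

### A.4. Proof of proposition 4

Put

$$
\chi(r)=\frac1{1+r}\Big\{1-\Big(\frac r{1+r}\Big)^{n-1}\Big\}.
$$

By equation (4), $\bar J_w$ is the distribution of a variable $K$ that is generated in three stages:

(a) draw $T_w$ with density proportional to $tf(t)\,H(t+w)\,\chi(t/w)$;

(b) given $T_w=t$, draw $M\in\{1,\ldots,n-1\}$ with probabilities proportional to $\binom{n-1}{m-1}(t/w)^m$;

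(c) given $T_w=t$ and $M=m$, draw $K$ from the distribution of $K_m^\circ$ given $T=t$.

We shall show that $T_w$ increases stochastically with $w$, whereas $T_w/w$ decreases.

*Properties of the weights.* The function χ is decreasing. It is geometrically concave because, in the variable $\log r$, its two factors are the survival functions of a logistic variable and of the maximum of $n-1$ independent logistic variables. Both of these variables have log-concave densities.

A change of variable gives

$$
H(t)=\frac{t^{-\sigma}e^{-t}}{\Gamma(n)}\int_0^\infty x^n(x+t)^{\sigma-1}e^{-x}\,dx . \tag{15}
$$

Thus $e^tH(t)$ is decreasing. Also $H$ is log-convex, since products and mixtures of log-convex functions are log-convex.

Finally, $H$ is geometrically concave. Indeed, by its definition, $H(e^x)$ is the convolution of the density of $\log\gamma_n$ with the function $x\mapsto e^{-\sigma x}(1-e^x)_+^n$. Both are log-concave, and convolution preserves log-concavity (Prékopa, 1973).

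Fix $w<w'$.

*Comparison of $T_w$ and $T_{w'}$.* The ratio $H(t+w')/H(t+w)$ is non-decreasing in $t$ by log-convexity. So is $\chi(t/w')/\chi(t/w)$, by geometric concavity. Hence $T_{w'}$ is stochastically at least as large as $T_w$.

*Comparison of $T_w/w$ and $T_{w'}/w'$.* The distribution of $T_w/w$ is proportional to

$$
\omega(r)\,d_rL(wr),\qquad \omega(r)=H\{w(1+r)\}\,\chi(r).
$$

The ratio $H\{w'(1+r)\}/H\{w(1+r)\}$ is non-increasing in $r$ by geometric concavity. Therefore $T_{w'}/w'$ is stochastically no larger than the distribution proportional to $\omega(r)\,d_rL(w'r)$. It remains to compare this distribution with that of $T_w/w$.

The function ω is continuous and decreases exponentially fast to 0. Write $\omega(r)=\eta([r,\infty))$ for a positive measure η. For $a\in\{w,w'\}$, the distribution proportional to $\omega(r)\,d_rL(ar)$ is a mixture over $b$ of the distribution functions

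$$
Q_{a,b}(r)=\frac{L\{a\min(r,b)\}}{L(ab)},
$$

with mixing measure proportional to $L(ab)\,\eta(db)$.

By proposition 1(b), $L(w'b)/L(wb)$ is non-increasing in $b$. This has two consequences: $Q_{w',b}\ge Q_{w,b}$ pointwise, and the mixing distribution for $w'$ is stochastically no larger than that for $w$. Since $Q_{a,b}(r)$ is non-increasing in $b$, the mixture for $w'$ is stochastically no larger than the mixture for $w$. Hence $T_{w'}/w'$ is stochastically no larger than $T_w/w$.

*Coupling.* Generate $T_w$ and $T_{w'}$ by applying their quantile functions to one uniform variable. The two comparisons then hold simultaneously:

$$
T_{w'}\ge T_w,\qquad T_{w'}/w'\le T_w/w .
$$

By the second inequality, stage (b) can be coupled so that $M'\le M$. By the first inequality, proposition 1(a) and the monotonicity of $K_m^\circ$ in $m$, stage (c) can be coupled so that $K'\le K$. This proves the stochastic ordering.

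*The limit.* By equation (15), the density of $T_w$ is proportional to $tf(t)e^{-t}$ times a decreasing function of $t$. Thus $T_w$ is stochastically bounded, uniformly in $w$. As $w\to\infty$ we have $T_w/w\to0$ in probability, so $M$ and $K$ converge to 1.

### A.5. Proof of proposition 5

*The curve of constant mean.* By equation (2) and proposition 3, the mean is continuous on $[0,\infty)\times(0,1)$, with positive continuous partial derivatives in the interior. Equations (11) and (12) give

$$
\mathbb P(K_n=n)=\int_0^\infty e^{-x}\frac{(\sigma yq)^{n-1}}{(n-1)!}\,dx .
$$

Here $\sigma yq\le x$, and $\sigma yq\to x$ as $\beta\to\infty$. So the mean tends to $n$ as $\beta\to\infty$.

It follows that $\beta(\sigma)$ exists and is unique on $(0,\sigma_*]$. On $(0,\sigma_*)$ it is positive, decreasing and continuously differentiable. By continuity and uniqueness it tends to $\beta(\sigma_*)=0$ as $\sigma\uparrow\sigma_*$.

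For the other end point, recall that the Gibbs weights of the prior are

$$
V_{n,k}=\frac{(\sigma\beta)^k}{\Gamma(n)}\int_0^\infty u^{n-1}(1+u)^{k\sigma-n}e^{-\psi(u)}\,du .
$$

Suppose that $\sigma\to0$ and $\sigma\beta\to a>0$. Since $\psi(u)\ge\sigma\beta\log(1+u)$, dominated convergence gives $V_{n,k}\to a^k\Gamma(a)/\Gamma(a+n)$. These are the weights of the Dirichlet process with total mass $a$. Taking $a=\theta\pm\varepsilon$ and using the monotonicity of the mean in β shows that $\sigma\beta(\sigma)\to\theta$. This proves continuity at $\sigma=0$.

*The ordering.* Fix $\sigma\in(0,\sigma_*)$, let φ be convex and not affine on $\{1,\ldots,n\}$, and put

$$
e(w)=\sum_k\Delta\varphi(k)\,\bar J_w(k).
$$

By proposition 4, $e(w)$ is non-increasing and tends to $\Delta\varphi(1)$. It exceeds $\Delta\varphi(1)$ for every $w$, because $\bar J_w$ charges every point of $\{1,\ldots,n-1\}$. So $e$ is not constant.

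By equations (5), $\bar F_\sigma$ and $\bar F_\beta$ are mixtures of the $\bar J_w$. Their mixing densities are positive, with ratio proportional to $A(w)/B(w)$. Up to a constant, this ratio is the expectation of $\ell^\sigma$ under the density proportional to $\ell^{1-\sigma}e^{-\ell w}/(1+\ell)$. It is therefore strictly decreasing in $w$. Consequently

$$
\sum_k\Delta\varphi(k)\bar F_\sigma(k)>\sum_k\Delta\varphi(k)\bar F_\beta(k).
$$

By equation (3), $\mathbb E[\varphi(K_n^{(\sigma)})]$ is strictly increasing on $(0,\sigma_*)$. By continuity it is strictly increasing on $[0,\sigma_*]$.

### A.6. Proof of corollary 2

The variance of $K_n^{(\sigma)}$ is continuous and strictly increasing in σ. At $\sigma=0$ it is the variance of a sum of independent Bernoulli variables with means $\theta/(\theta+j)$. At $\sigma=\sigma_*$, equation (9) with $\vartheta=0$ gives

$$
\mathbb E[K_{j+1}(K_{j+1}+1)]=(1+2\sigma_*/j)\,\mathbb E[K_j(K_j+1)].
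$$

This proves part (a).

For part (b), proposition 5 reduces the claim to the stable case. Consider a branching process with $Z_1=1$ in which each individual of generation $j$ has a geometric number of offspring on $\{1,2,\ldots\}$, with mean $1+\sigma_*/j$. Then $Z_n$ is geometric with mean μ.

Given $K_j=k$, the variable $K_{j+1}$ is supported by two adjacent integers and has mean $k(1+\sigma_*/j)$. It is therefore smaller in the convex order than any integer-valued variable with that mean, and in particular than $Z_{j+1}$ given $Z_j=k$. Also, for convex φ the function $k\mapsto\mathbb E[\varphi(Z_{j+1})\mid Z_j=k]$ is convex, because $Z_{j+1}$ is a sum of $k$ independent, identically distributed positive variables. Induction gives $K_n\le_{\rm cx}Z_n$.

Finally, $\sigma_*\to0$ as $n\to\infty$ with μ fixed, and so

$$
\mu^{-2}\prod_{j<n}\Big(1+\frac{2\sigma_*}j\Big)=\prod_{j<n}\Big\{1-\frac{\sigma_*^2}{(j+\sigma_*)^2}\Big\}\to1 .
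$$

### A.7. Proof of proposition 6

By corollary 1, every component of the mixture has mean at least $\prod_{j<n}(1+\sigma_0/j)$. Hence $\sigma_0\le\sigma_*$. By proposition 5, we may replace each component by the prior with index $\sigma_0$ and the same mean, and this can only decrease $K_n$ in the convex order. So we assume that $\sigma=\sigma_0$ almost surely.

Put $d_k=\mathbb P(K_n=k)-\mathbb P(K_n^{(\sigma_0)}=k)$. Since $\sum d_k=\sum kd_k=0$, this sequence either vanishes or changes sign at least twice. It suffices to show that it changes sign at most twice, in the order $+,-,+$. Indeed, we can then subtract from a convex φ an affine function so that the remainder has these same signs, which gives $\sum\varphi(k)d_k\ge0$.

If $\sigma_0=0$, the ratio of the two probability mass functions is a mixture of exponential functions of $k$. It is convex, and the claim follows.

If $\sigma_0>0$, let π be the prior of β and put $\beta_0=\beta(\sigma_0)$. Making the dependence of $q$ on β explicit, equation (2) gives

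$$
d_k=\frac{p_{n,k}}{\Gamma(k)}\int_0^\infty y^{k-1}e^{-y}D(y)\,dy,\qquad D(y)=\int e^\beta q_\beta(y)^{n-1}\,\pi(d\beta)-e^{\beta_0}q_{\beta_0}(y)^{n-1}.
$$

For $y\le\beta_0$ we have $D(y)\ge0$. For $y>\beta_0$, put $x=1/(y^{1/\sigma}-\beta_0^{1/\sigma})$. Then

$$
\{q_\beta(y)/q_{\beta_0}(y)\}^{n-1}=\{1+(\beta_0^{1/\sigma}-\beta^{1/\sigma})x\}_+^{\,n-1},
$$

which is convex in $x$. Hence $\{y:D(y)<0\}$ is an interval.

The kernel $y^{k-1}$ is totally positive. It therefore cannot increase the number of sign changes, and it preserves their order when their number is preserved (Karlin (1968), chapter 5). The claim follows.

### A.8. Proof of proposition 7

Consider the chain (9) started from $K_{n_0}=k_0$. It is well defined whenever $\vartheta>-\sigma k_0$. On this range the mean of $K_n$ increases smoothly in ϑ, with positive derivative, from $k_0$ to $k_0+n-n_0$. The two given parameter pairs therefore lie on a smooth curve of constant mean, indexed by σ.

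Let φ be convex and not affine on the range of $K_n$. It suffices to show that $\mathbb E[\varphi(K_n)]$ has a positive derivative along this curve at every $\sigma>0$. All indices below run over $n_0,\ldots,n-1$.

Put $c=\vartheta/\sigma$, $x_j=\sigma/(\vartheta+j)$ and $\mathcal A_c\varphi(k)=(k+c)\Delta\varphi(k)$. The transition operators are $P_j=I+x_j\mathcal A_c$, and they commute. Direct calculation gives

$$
\Delta P_j=(1+x_j)\,Q_j\Delta,\qquad Q_j=I+\frac{x_j}{1+x_j}\mathcal A_{c+1}. \tag{16}
$$

The $Q_j$ are the transition operators for the parameters $(\sigma,\vartheta+\sigma)$. Define

$$
D_j=\Big(\prod_{i\ne j}Q_i\,\Delta\varphi\Big)(k_0),
$$

with the factors in increasing order of $i$. This is the expectation of $\Delta\varphi$ under the $(\sigma,\vartheta+\sigma)$ chain with step $j$ omitted.

Passing from $D_j$ to $D_{j+1}$ replaces $Q_{j+1}$ by $Q_j$, which has strictly larger upward probabilities. All the transition probabilities that occur lie in $(0,1)$. In a monotone coupling, the two chains can therefore finish at any pair of adjacent attainable states. As $\Delta\varphi$ is non-decreasing and not constant, $D_j$ is strictly increasing in $j$.

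*The derivative in σ at fixed $c$.* We have $\partial x_j/\partial\sigma=jx_j^2/\sigma^2$. Move the differentiated factor to the left of the product and apply equation (16). This gives

$$
\frac{\partial}{\partial\sigma}\Big|_c\mathbb E[\varphi(K_n)]=\sum_ja_jD_j,\qquad a_j=(k_0+c)\frac{jx_j^2}{\sigma^2}\prod_{i\ne j}(1+x_i). \tag{17}
$$

*The derivative in ϑ at fixed σ.* Write $g_j(k)=x_j(k+c)$ for probability (9). Then $\partial g_j/\partial\vartheta=(1-g_j)/(\vartheta+j)$, and

$$
\frac{\partial}{\partial\vartheta}\mathbb E[\varphi(K_n)]=\sum_j\frac{\prod_{i>j}(1+x_i)}{\vartheta+j}\;\mathbb E\Big[\{1-g_j(K_j)\}\Big(\prod_{i>j}Q_i\,\Delta\varphi\Big)(K_j)\Big].
$$

Inside the expectation, the first factor is decreasing in $K_j$ and the second is non-decreasing, so their covariance is at most 0. The mean of the second factor is at most $D_j$, because replacing ϑ by $\vartheta+\sigma$ in the steps before $j$ makes $K_j$ stochastically larger. Hence

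$$
\frac{\partial}{\partial\vartheta}\mathbb E[\varphi(K_n)]\le\sum_jb_jD_j,\qquad b_j=\frac{1-\bar g_j}{\vartheta+j}\prod_{i>j}(1+x_i), \tag{18}
$$

where $\bar g_j=\mathbb E[g_j(K_j)]=(k_0+c)\,x_j\prod_{i<j}(1+x_i)$. For $\varphi(k)=k$ the same calculations show that the two derivatives of the mean are exactly $\sum a_j$ and $\sum b_j$.

*Comparison of the weights.* Put $v_j=1/\bar g_j$. Then $b_j/a_j$ is proportional to $r_j=(v_j-1)/j$. The increments $\delta_j=v_{j+1}-v_j=(1-\sigma)v_j/(\vartheta+\sigma+j)$ satisfy

$$
\frac{\delta_{j+1}}{\delta_j}=\frac{\vartheta+j+1}{\vartheta+\sigma+j+1}<1,\qquad \delta_{n_0}<\frac{1-\sigma}{\vartheta+\sigma k_0}\le\frac{1-\sigma k_0/n_0}{\vartheta+\sigma k_0}=r_{n_0}.
$$

Since $r_{j+1}=(jr_j+\delta_j)/(j+1)$, induction gives $\delta_j<r_j$ and $r_{j+1}<r_j$. Thus $b_j/a_j$ is strictly decreasing, while $D_j$ is strictly increasing. There are at least two indices, so

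$$
\frac{\sum_ja_jD_j}{\sum_ja_j}>\frac{\sum_jb_jD_j}{\sum_jb_j}.
$$

By expressions (17) and (18), the derivative of $\mathbb E[\varphi(K_n)]$ along the curve of constant mean is at least

$$
\sum_ja_jD_j-\frac{\sum_ja_j}{\sum_jb_j}\sum_jb_jD_j>0,
$$

which completes the proof.

## References

Alamichel, L., Bystrova, D., Arbel, J. and Kon Kam King, G. (2024) Bayesian mixture models (in)consistency for the number of clusters. *Scand. J. Statist.*, **51**. (arXiv:2210.14201.)

Brix, A. (1999) Generalized gamma measures and shot-noise Cox processes. *Adv. Appl. Probab.*, **31**, 929–953.

Contardi, C., Dolera, E. and Favaro, S. (2024) Laws of large numbers and central limit theorem for Ewens–Pitman model. *Preprint*.

De Blasi, P., Favaro, S., Lijoi, A., Mena, R. H., Prünster, I. and Ruggiero, M. (2015) Are Gibbs-type priors the most natural generalization of the Dirichlet process? *IEEE Trans. Pattn Anal. Mach. Intell.*, **37**, 212–229.

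Favaro, S., Lijoi, A., Mena, R. H. and Prünster, I. (2009) Bayesian non-parametric inference for species variety with a two-parameter Poisson–Dirichlet process prior. *J. R. Statist. Soc.* B, **71**, 993–1008.

Ferreira, R. A. C. and Simon, T. (2024) On the log-concavity of the Wright function. *Constr. Approx.*, **60**.

Gnedin, A. and Pitman, J. (2005) Exchangeable Gibbs partitions and Stirling triangles. *Zap. Nauchn. Sem. St Peterburg. Otdel. Mat. Inst. Steklov.*, **325**, 83–102.

Greve, J., Grün, B., Malsiner-Walli, G. and Frühwirth-Schnatter, S. (2022) Spying on the prior of the number of data clusters and the partition distribution in Bayesian cluster analysis. *Aust. New Zeal. J. Statist.*, **64**, 205–229.

James, L. F., Lijoi, A. and Prünster, I. (2009) Posterior analysis for normalized random measures with independent increments. *Scand. J. Statist.*, **36**, 76–97.

Karlin, S. (1968) *Total Positivity*, vol. I. Stanford: Stanford University Press.

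Karlin, S., Proschan, F. and Barlow, R. E. (1961) Moment inequalities of Pólya frequency functions. *Pacif. J. Math.*, **11**, 1023–1033.

Lee, C. J. and Sang, H. (2022) Why the rich get richer? On the balancedness of random partition models. In *Proc. 39th Int. Conf. Machine Learning*. (arXiv:2201.12697.)

Lijoi, A., Mena, R. H. and Prünster, I. (2007) Controlling the reinforcement in Bayesian non-parametric mixture models. *J. R. Statist. Soc.* B, **69**, 715–740.

Pitman, J. (2003) Poisson–Kingman partitions. In *Science and Statistics: a Festschrift for Terry Speed* (ed. D. R. Goldstein). Hayward: Institute of Mathematical Statistics.

Pitman, J. and Yor, M. (1997) The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.*, **25**, 855–900.

Prékopa, A. (1973) On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, **34**, 335–343.

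Shaked, M. (1980) On mixtures from exponential families. *J. R. Statist. Soc.* B, **42**, 192–198.

Shaked, M. and Shanthikumar, J. G. (2007) *Stochastic Orders*. New York: Springer.

Simon, T. (2011) Multiplicative strong unimodality for positive stable laws. *Proc. Am. Math. Soc.*, **139**, 2587–2595.

Zito, A., Rigon, T. and Dunson, D. B. (2023) Bayesian nonparametric modeling of latent partitions via Stirling-gamma priors. *Preprint arXiv:2306.02360*.
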